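\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{Near-optimal multi-link intervention\\ in randomly perturbed traffic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a planner who may enlarge at most $k$ out of $n$ links of a transportation network, each by a bounded factor, to reduce the travel time at the Wardrop equilibrium, averaged over an interval of demand levels. The delay functions are polynomials of bounded degree with non-negative coefficients. The topology and the number of origin-destination pairs are arbitrary, and interventions may change the support of the equilibrium. Our main result concerns networks whose log-capacities carry independent smooth perturbations of known distribution, for instance Laplace perturbations of any fixed scale. For every fixed $k$ and $\epsilon$, polylogarithmically many equilibrium computations and quasi-linear additional time yield, with high probability, an intervention that is optimal up to $\epsilon$ times the largest congestion cost of a single link. If the distribution is unknown, $n^{k/2}$ equilibrium computations suffice up to logarithmic factors. We then show that the perturbation is needed. Without it, for $k\ge2$ and inverse polylogarithmic $\epsilon$, the problem requires time $n^{k-o(1)}$ under the Strong Exponential Time Hypothesis, even with affine delays and one origin-destination pair.
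\end{abstract}

\section{Introduction}
When a road is enlarged, drivers change their routes, and the benefit of the project is known only after a new Wardrop equilibrium has been found \cite{wardrop,beckmann}. This is the main difficulty of the \emph{network design problem} (NDP) \cite{leblanc,farahani}. A planner who compares all the ways of improving $k$ out of $n$ links computes about $n^k$ equilibria. Cianfanelli, Como, Ozdaglar and Parise \cite{ccop} showed how to avoid this enumeration for $k=1$. They expressed the benefit of an intervention through an effective resistance, approximated the resistance locally, and obtained a quasi-linear algorithm. Their formula needs affine delays, a single origin-destination pair, and an equilibrium whose support is unchanged by the intervention. They tested non-linear delays and changing supports numerically. They left open the cases of several origin-destination pairs and of several links, noting that the latter problem is not submodular.

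In this work we treat these four extensions together, on arbitrary networks, in the framework of smoothed analysis \cite{st}: the instance is arbitrary, but the log-capacities of the $n$ candidate links are independently perturbed. The number $k$, the degree of the polynomial delay functions and the largest enlargement factor are constants.

Our first result (Theorem~\ref{thm:oracle}) is that, if the distribution of the perturbation is known, polylogarithmically many equilibria approximately determine the benefits of all the interventions on $k$ links. In each of these computations we redraw the capacities of a sparse random set of links. To evaluate an intervention, we look at the computations in which its links happened to receive the right capacities, and ignore all the other changes. The other changes involve $n/\mathrm{polylog}(n)$ links, and on a worst-case instance they can hide the effect being measured. The key step is to prove that the instances on which this happens are so rare that one can take a union bound over all interventions. If the distribution is unknown, the same method needs $n^{k/2}\,\mathrm{polylog}(n)$ equilibria.

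Our second and main result (Theorem~\ref{thm:main}) is that, for a known distribution, a near-optimal intervention can also be \emph{found} with polylogarithmically many equilibria and quasi-linear additional time. We show that each link interacts appreciably with only polylogarithmically many others, and we learn these links from the computed equilibria. The resulting graph takes the place of the neighborhoods of radius $d$ used in \cite{ccop}. With one origin-destination pair and polynomially bounded data, the total running time is almost linear in the network size, for every fixed $k$. Our third result (Theorem~\ref{thm:hard}) is that, for $k\ge2$, the accuracy reached by this algorithm requires time $n^{k-o(1)}$ on unperturbed instances, unless the Strong Exponential Time Hypothesis fails.

Besides the perturbation, the guarantees have three limitations. The travel time is averaged over an interval of demand levels, whose relative width may be inverse polylogarithmic. The error is additive, and is measured against the congestion cost of the most congested candidate link. Finally, the results are asymptotic, with constants that grow quickly as the perturbation becomes small.

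NDPs with an unbounded number of modified links are hard to approximate \cite{roughgarden,bls,ghk}. Sensitivity analysis gives derivatives of the equilibrium \cite{dn,tf,fosgerau}, and one adjoint computation gives the entire gradient of the travel time \cite{adjoint}. Derivatives, however, do not see the routes that a finite intervention activates. Certified intervals for the benefit of a given network change are obtained from approximate equilibria in \cite{lcj}. In the linear setting of \cite{ccop}, all effective resistances can be approximated from logarithmically many linear systems \cite{ss}, and a local approximation with small aggregate error is given in \cite{ly}. Theorem~\ref{thm:oracle} can be read as a smoothed non-linear counterpart of \cite{ss}, where superposition is not available. We know of no earlier method that evaluates finite interventions, with changing support and arbitrary accuracy, from $o(n)$ equilibria, even for $k=1$.

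Several of our tools are borrowed. Perturbing many parameters at once is the principle of \cite{spall}, and conditioning on membership in random subsets is used in \cite{fz} to estimate the influence of training examples. Applying a Poincar\'e inequality to a function of the distance from a set goes back to \cite{gm}. Our search for interacting links adapts \cite{km,cm}, and the last step of the algorithm is the random separation method of \cite{ccc}.

Section~\ref{sec:model} describes the model and the NDP. Section~\ref{sec:probe} introduces the perturbation and shows how to evaluate interventions. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:hard} the lower bound. Open questions are listed in the conclusion, and the longer proofs are collected in the appendix.

\subsection{Notation}
We write $\delta^{(e)}$ for the $e$-th coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $x_K$, $x_{-K}$ for the coordinates of $x$ inside and outside a set $K$. The symbol $c$ denotes an absolute constant. The constants hidden in $O(\cdot)$ depend only on the parameters $k$, $p$, $U$ defined below.

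\section{Model and problem formulation}
\label{sec:model}
The transportation network is a directed multigraph $\mc G=(\mc N,\mc E)$ with $\E$ links and finitely many origin-destination pairs, each with a throughput. Let $\mc F\subset\R_+^{\E}$ be the set of link flows induced by path flows that meet all the throughputs. It is compact and convex, and we assume that it is non-empty. At \emph{demand level} $r$ all the throughputs are multiplied by $\exp(r)$, so that the feasible set is $\exp(r)\mc F$.

The links $1,\dots,n$, with $n\ge2$, are the \emph{candidate links}. The delay functions are
\begin{equation}
\label{eq:delay}
\tau_e(f_e)=b_e+\exp(-x_e)\,a_e(f_e),
\end{equation}
where $b_e\ge0$, and $a_e$ is a non-zero polynomial of degree at most $p$ with non-negative coefficients and $a_e(0)=0$. We call $x\in\R^n$ the vector of \emph{log-capacities}, and set $x_e=0$ on the other links. The usual quartic delay functions have this form. Let $A_e(f_e)=\int_0^{f_e}a_e(s)\,ds$.

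\begin{definition}[Wardrop equilibrium]
A feasible flow is a Wardrop equilibrium if every used path has the least delay among the paths of its origin-destination pair.
\end{definition}

By \cite{beckmann}, the equilibrium link flow $f^*$ at level $r$ is the unique solution of
\begin{equation}
\label{eq:beckmann}
\Phi_r(x)=\min_{f\in\exp(r)\mc F}\ \sum_{e\in\mc E}\big(b_ef_e+\exp(-x_e)A_e(f_e)\big).
\end{equation}
An \emph{assignment} is one computation of $f^*$ for given $x$ and $r$. Our algorithms access the network only through assignments.

\begin{definition}[Social cost]
The social cost at level $r$ is $C_r(x)=\sum_{e\in\mc E}f_e^*\tau_e(f_e^*)$. For a width $w\in(0,1]$, the \emph{average social cost} is $C(x)=\frac1w\int_0^wC_r(x)\,dr$.
\end{definition}

For a candidate link $e$, let $J_e(x)=\exp(-x_e)A_e(f_e^*)$, where the level $r$ is left implicit.

\begin{lemma}
\label{lem:cost}
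We have $\partial\Phi_r/\partial x_e=-J_e$ and $C=(\Phi_w-\Phi_0)/w$.
\end{lemma}
\begin{proof}
Write $f=\exp(r)g$ with $g\in\mc F$. Then \eqref{eq:beckmann} minimizes a smooth function of $(x,r,g)$ over a fixed compact set, with a unique minimizer. Danskin's theorem gives $\partial\Phi_r/\partial x_e=-J_e$ and $\partial\Phi_r/\partial r=C_r$. Integrating the second identity over $[0,w]$ completes the proof.
\end{proof}

As in \cite{ccop}, an intervention $u\in\R_+^n$ divides the congestion term of link $e$ by $1+u_e$. It thus replaces $x$ by $x+t$, where $t_e=\log(1+u_e)$, and its gain is $\Delta C(u)=C(x)-C(x+t)$. Given $k\ge1$ and $U>0$, the feasible interventions are
\[
\mc U=\{u\in[0,U]^n:\ u\text{ has at most $k$ non-zero entries}\}.
\]
The cost of $u$ is $h(u)=\sum_eh_e(u_e)$, where each $h_e$ is non-decreasing, vanishes at $0$, and can be evaluated in one operation.

\begin{problem}
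\label{prob}
Given a trade-off parameter $\alpha\ge0$, maximize $\Delta C(u)-\alpha h(u)$ over $u\in\mc U$.
\end{problem}

\begin{definition}[$\epsilon$-optimal intervention]
The \emph{congestion cost} of link $e$ is $f_e^*(\tau_e(f_e^*)-b_e)$. Let $q$ be the largest congestion cost of a candidate link before the intervention, at the levels $r=0$ and $r=w$. An intervention in $\mc U$ is \emph{$\epsilon$-optimal} if its objective value is within $\epsilon q$ of the optimum of Problem~\ref{prob}.
\end{definition}

\begin{remark}
The unit $q$ is the cost of one link, and can be $n$ times smaller than the social cost. Suppose for instance that all the delay functions are monomials of degree $p$. Then $C_r=(p+1)\Phi_r$, and fully enlarging the most congested candidate gains at least $\exp(-p-1)\,qU/(1+U)$. In this case, for $\alpha=0$, an $\epsilon$-optimal intervention achieves a fraction $1-O(\epsilon)$ of the optimal gain.
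\end{remark}

\section{Multi-link interventions in perturbed networks}
\label{sec:probe}
In this section we evaluate all the interventions in $\mc U$ from a common set of assignments. Let $T=\log(1+U)$ and $H=(k+1)T$. The planner observes the vector $x$, which is generated as follows.

\begin{assumption}
\label{ass}
The log-capacities $x_1,\dots,x_n$ are independent. They have positive densities $\rho_e$ such that $\rho_e(y)\le\Lambda\rho_e(y')$ whenever $|y-y'|\le H$, for a known $\Lambda\ge1$.
\end{assumption}

All the other data are arbitrary, and are fixed before $x$ is drawn. Section~\ref{sec:validity} gives examples of such distributions.

For a \emph{shift} $s\in\{0,\dots,k\}$, partition $\R$ into the \emph{cells} $[sT+iH,sT+(i+1)H)$, $i\in\mathbb Z$. Let $\mc C_e$ be the cell that contains $x_e$, and let $\mc B=\prod_e\mc C_e$. The segment $[x_e,x_e+T]$ leaves $\mc C_e$ for exactly one shift. Hence, for every set $K$ of at most $k$ candidates, some shift is \emph{good for $K$}, meaning that $\mc B$ contains $x+t$ for all $t\in[0,T]^n$ supported on $K$.

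Let $\pi_e$ be the distribution $\rho_e$ conditioned on $\mc C_e$. Its density is at least $1/(\Lambda H)$. The planner chooses a distribution $\kappa_e$ on $\mc C_e$ that depends on $x$ only through $\mc C_e$ and also has density at least $1/(\Lambda H)$. We say that the \emph{mismatch} is at most $\eta$ if, for every box $\mc B$, there are $\eta_e\in[0,1]$ such that
\begin{equation}
\label{eq:mismatch}
\kappa_e\ge(1-\eta_e)\pi_e\quad\text{for all }e,\qquad \sum_e\eta_e^2\le\eta^2.
\end{equation}
We say that the distribution is \emph{known} if the planner can sample from $\pi_e$ in one operation. In that case one takes $\kappa_e=\pi_e$ and $\eta=0$. Otherwise one can take $\kappa_e$ uniform and $\eta=\sqrt n$.

\begin{definition}[Probe]
A \emph{probe} of $x$ with rate $\theta$ is a random vector $z$ with independent coordinates. Each $z_e$ is redrawn from $\kappa_e$ with probability $\theta$, and equals $x_e$ otherwise.
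\end{definition}

\subsection{Stability of the equilibrium under probing}
Fix a demand level, and let $v_e=\sqrt{J_e}$ and $M=\max_{e\le n}v_e$. At the levels $0$ and $w$ we have $M(x)^2\le q$. Apart from Lemma~\ref{lem:cost}, the following is the only property of equilibria that our algorithms use. It holds across changes of the support.

\begin{lemma}
\label{lem:lip}
Either $M$ vanishes identically or it is positive on $\R^n$. In the second case $\log M$ is $(p+2)/2$-Lipschitz, and $\log(M+v_e)$ is $(p+2)$-Lipschitz for every candidate $e$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

If $M$ vanishes then $\Phi_r$ is constant and that level can be ignored, so we assume $M>0$. A probe is at distance of order $\sqrt{\theta n}$ from $x$, so Lemma~\ref{lem:lip} alone gives no useful bound on its effect. The next result shows that a Lipschitz function is nevertheless stable at all but a very small set of points. It is stated for the unit box.

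\begin{proposition}
\label{prp:stable}
Let $\pi=\prod_e\pi_e$ be a product distribution on $[0,1]^n$ whose factors have densities at least $1/\Lambda$. Let the $\kappa_e$ be distributions on $[0,1]$ with densities, satisfying \eqref{eq:mismatch}. For $\zeta,\delta\in(0,1/2)$ set
\begin{equation}
\label{eq:theta}
\lambda=\frac{10}{\zeta}\log\frac{22\sqrt n}{\zeta\delta},\qquad
\theta=\frac{\zeta^2}{100\Lambda\lambda^2(1+\eta)}.
\end{equation}
Let $\varphi:[0,1]^n\to\R$ be $1$-Lipschitz. Then, for all $x$ outside a set of $\pi$-measure at most $\delta$, a probe $z$ of $x$ with rate $\theta$ satisfies
\[
\mathbb P\big(|\varphi(z)-\varphi(x)|>\zeta\ \big|\ x\big)\le\zeta .
\]
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

It is essential that $1/\theta$ is only polylogarithmic in $1/\delta$. A variance bound followed by Markov's inequality would give $\theta$ proportional to $\delta$, and we need $\delta$ smaller than $n^{-k}$.

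\subsection{Evaluating interventions}
Fix a shift and a level. Divide every cell into $m=\lceil1/\zeta\rceil$ equal subintervals. A pair $(K,y)$ is \emph{admissible} if $|K|\le k$, $y\in\mc B$ and $y_{-K}=x_{-K}$. Let $\Omega(K,y)$ be the event that, for every $e\in K$, the probe redraws coordinate $e$ into the subinterval containing $y_e$. Then
\begin{equation}
\label{eq:pattern}
\mathbb P\big(\Omega(K,y)\mid x\big)\ge\omega^k,\qquad \omega:=\frac{\theta}{\Lambda m}.
\end{equation}
Let $\bar J=\exp((p+2)H\sqrt k)\,M(x)^2$. By Lemma~\ref{lem:lip}, $M(y)^2\le\bar J$ for every admissible pair. One assignment at a probe $z$ gives all the $n$ numbers
\[
F_e(z)=\min\{J_e(z)/\bar J,\ 1\}.
\]

\begin{proposition}
\label{prp:mean}
Let Assumption~\ref{ass} hold, and let the mismatch be at most $\eta$. Define $\theta$ by \eqref{eq:theta} with $\delta$ replaced by $\delta/((n+1)(nm+1)^k)$. With probability at least $1-\delta$ over $x$, for all admissible $(K,y)$ and all candidates $e$,
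\[
\Big|\,\Ex\big[F_e(z)\mid x,\Omega(K,y)\big]-J_e(y)/\bar J\,\Big|=O(\zeta).
\]
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

From now on $\epsilon,\delta\in(0,1/2)$, and complexities are expressed in terms of
\[
Q=\frac{\Lambda}{\epsilon w}\log\frac n\delta .
\]

\begin{theorem}
\label{thm:oracle}
Let Assumption~\ref{ass} hold, and let the mismatch be at most $\eta$. From $O((1+\eta)^kQ^{ck})$ assignments one can construct an estimate $\widehat{\Delta C}$ such that, with probability at least $1-\delta$ over $x$ and the probes,
\[
|\widehat{\Delta C}(u)-\Delta C(u)|\le\epsilon q\qquad\text{for all }u\in\mc U .
\]
Evaluating $\widehat{\Delta C}(u)$ from the non-zero entries of $u$ takes $O((1+\eta)^kQ^{ck})$ operations and no further assignment.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

\begin{corollary}
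\label{cor:unknown}
Under Assumption~\ref{ass}, with no knowledge of the distribution other than $\Lambda$, an $\epsilon$-optimal intervention can be found with probability at least $1-\delta$ from $O(n^{k/2}Q^{ck})$ assignments.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:cost} and~\ref{lem:lip}, rounding each $t_e$ down to a multiple of $\zeta$ changes $\Delta C$ by $O(\zeta q/w)$, and it does not increase $h$. Take $\zeta$ to be a small multiple of $\epsilon w$. Apply Theorem~\ref{thm:oracle} with uniform $\kappa_e$, $\eta=\sqrt n$ and accuracy $\epsilon/3$, and maximize $\widehat{\Delta C}-\alpha h$ over the rounded interventions.
\end{proof}

\subsection{On the validity of Assumption~\ref{ass}}
\label{sec:validity}
Let $x_e=\bar x_e+\sigma\xi_e$, with arbitrary nominal values $\bar x_e$ and independent $\xi_e$. If the $\xi_e$ are standard Laplace variables, Assumption~\ref{ass} holds with $\Lambda=(1+U)^{(k+1)/\sigma}$. This is exponential in $1/\sigma$, but independent of the network. The distribution is known when $\bar x$ and $\sigma$ are, for instance when the planner perturbs the nominal model deliberately.

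The proofs use the ratio bound only on the cells $\mc C_e$ that actually occur. If the $\xi_e$ are standard Gaussian, then $\max_e|\xi_e|\le\sqrt{2\log(2n/\delta)}$ with probability at least $1-\delta$. For fixed $\sigma$ and inverse polynomial $\delta$, our results therefore hold with $\Lambda=n^{o(1)}$ and failure probability $2\delta$.

One may wonder whether the perturbation simply makes a few links dominate all the others. This need not happen.

\begin{example}
Take $n$ parallel routes, each made of a fixed link with delay $f$ and a candidate link with delay $\exp(-x_e)f$. If $L$ is the equilibrium travel time at level $w$, the congestion cost of candidate $e$ is $L^2/(4\cosh^2(x_e/2))$. Every candidate with $|x_e|\le1$ thus has congestion cost at least $3q/4$. With $\bar x=0$, these are a constant fraction of the candidates with high probability.
\end{example}

\section{An approximate solution to Problem~\ref{prob}}
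\label{sec:alg}
Theorem~\ref{thm:oracle} makes each intervention cheap to evaluate, but there are still about $n^k$ sets of links to compare. In this section we remove this enumeration when the distribution is known.

\subsection{Finding the interacting links}
The gain is not additive over links. We show that it is almost additive across the non-edges of a sparse graph, which can be learned from probes.

\begin{proposition}
\label{prp:graph}
Let Assumption~\ref{ass} hold with known distribution. With $O(Q^{ck})$ assignments and $O(nQ^{ck})$ operations one can construct an undirected graph $\mc G_I$ on the candidates, of maximum degree $O(Q^{ck})$, for which the following holds with probability at least $1-\delta$. If $u\in\mc U$ is the sum of interventions $u^{(i)}$ whose supports are pairwise disjoint and pairwise non-adjacent in $\mc G_I$, then
\[
\Big|\Delta C(u)-\sum_i\Delta C(u^{(i)})\Big|\le\epsilon q .
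\]
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

We call $\mc G_I$ the \emph{interaction graph}. Its edges may join links that are far apart in $\mc G$. It also accounts for interactions that appear only when three or more links are enlarged together.

\subsection{Our algorithm}
Algorithm~\ref{alg} samples the interaction graph so that it falls apart into small components, optimizes on each of them, and combines the best ones.

\begin{algorithm}[h]
\SetAlgoNoLine
\KwIn{An instance of Problem~\ref{prob}, the distribution of $x$, and $\epsilon,\delta$.}
\KwOut{An intervention in $\mc U$.}
Set $\epsilon'=\epsilon/(2k+3)$. Construct $\widehat{\Delta C}$ and $\mc G_I$ with accuracy $\epsilon'$ and failure probability $\delta/3$ each. Let $D$ be the maximum degree of $\mc G_I$.\\
Fix a grid of $O(1/(\epsilon w))$ values of $t_e$, including $0$, such that rounding down to it changes $\Delta C$ by at most $\epsilon'q$.\\
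\For{$\lceil(3D+3)^k\log(3/\delta)\rceil$ independent trials}{
Mark each candidate independently with probability $1/(D+1)$.\\
For each component $P$ of the marked subgraph of $\mc G_I$ with $|P|\le k$, compute the maximum $V(P)$ of $\widehat{\Delta C}-\alpha h$ over the grid interventions supported in $P$.\\
Select components of total size at most $k$ that maximize $\sum_PV(P)$.}
In the trial with the largest sum, add up the maximizers of the selected components and return the result.
\caption{}
\label{alg}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass} hold with known distribution. For every network, every set of origin-destination pairs and all delay functions of the form \eqref{eq:delay}, Algorithm~\ref{alg} returns an $\epsilon$-optimal intervention with probability at least $1-\delta$ over $x$ and its own randomness. It uses $O(Q^{ck})$ assignments, all of which can be run in parallel, and $O(nQ^{ck^2})$ further operations.
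\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

For a single origin-destination pair, the assignments themselves are fast.

\begin{corollary}
\label{cor:time}
In the setting of Theorem~\ref{thm:main}, suppose that there is one origin-destination pair and that $Q=\E^{o(1)}$. Suppose also that the throughput, the non-zero coefficients of the delay functions $\tau_e$, and their inverses are bounded by a fixed polynomial in $\E$. Then the guarantee of Theorem~\ref{thm:main} is met, with an additional additive error $O(1/\E)$, in total time $\E^{1+o(1)}$.
\end{corollary}
\begin{proof}
Replace each link by a series of links with monomial delays. By \cite[Section~10]{chen}, the resulting single-commodity convex flow problem can be solved to any inverse polynomial error in the objective, with high probability, in time $\E^{1+o(1)}$. Repetition makes the failure probability negligible. For $f,g\ge0$ and $i\ge1$ we have $f^{i+1}-g^{i+1}-(i+1)g^i(f-g)\ge|f-g|^{i+1}$. Hence the flows, and the $J_e$, are also obtained to any inverse polynomial error.

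If the computed value of $M(x)^2$ at a level is below $\E^{-2}$, we ignore that level. This changes $\Delta C$ by $O(\E^{-2}/w)=O(1/\E)$. Otherwise every $F_e$ is obtained with error at most $1/\E$. This is negligible, because the proofs need averages of the $F_e$, and of products of two values, only to accuracy $\E^{-o(1)}$.
\end{proof}

\section{Worst-case analysis}
\label{sec:hard}
Corollary~\ref{cor:time} allows $\epsilon$ to be inverse polylogarithmic. We now show that, without Assumption~\ref{ass}, this accuracy essentially forces the enumeration of all the sets of $k$ links. The Strong Exponential Time Hypothesis (SETH) states that for every $\gamma>0$ there is a $j$ such that $j$-SAT on $N$ variables has no randomized algorithm running in time $O(2^{(1-\gamma)N})$.

\begin{theorem}
\label{thm:hard}
Assume SETH, and let $k\ge2$ and $\gamma>0$. No algorithm running in time $O(n^{k-\gamma})$ finds a $(\log n)^{-5}$-optimal intervention with probability $2/3$ on every instance of Problem~\ref{prob}. This holds even for one origin-destination pair, affine delay functions with polylogarithmic integer coefficients, $\E=O(n\log^2n)$, $U=1$, $w=\log2$ and $\alpha=0$.
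\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

The hard instances contain a few unused bypasses, each of which can be activated by many different candidates. The gain then counts the activated bypasses, and a link can interact with almost every other link. Proposition~\ref{prp:graph} shows that such dense interaction does not survive the perturbation.

\section{Conclusion}
For independently perturbed capacities of known smooth distribution, we have shown that a near-optimal bounded intervention on a fixed number of links can be found from polylogarithmically many equilibria. The objective is the demand-averaged travel time, and the error is a small fraction of the largest congestion cost of a link. The method allows polynomial delays, many origin-destination pairs and changes of support. Under SETH, no comparable running time is possible on unperturbed instances for $k\ge2$.

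Several questions remain open. We do not know whether the factor $n^{k/2}$ is needed when the distribution is unknown. We also do not know whether the error can be made proportional to the congestion cost of the modified links rather than to $q$, or whether the average over the demand can be removed. Finally, our constants are large and we have run no experiments. It would be useful to measure how large the probing rate can be on real road networks.

\appendix

\section{Preliminaries on product distributions}
\label{app:prelim}
Let $z$ have $n$ independent coordinates, and let $F(z)$ be square integrable. The Efron--Stein inequality \cite[Theorem~3.1]{blm} states that $\Var F\le\sum_j\Ex\Var_jF$, where $\Var_j$ is the variance in coordinate $j$ alone.

There is an orthogonal decomposition $F=\sum_SF^S$ over the subsets $S$ of the coordinates, in which $F^S$ depends only on $z_S$ and has zero mean in each coordinate of $S$ \cite[Chapter~8]{odonnell}. Suppose that $z'$ keeps $z_j$ with probability $\beta_j$ and replaces it by an independent copy otherwise, independently for each $j$. Then
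\begin{equation}
\label{eq:noise}
\Ex[F(z)F(z')]=\sum_S\Ex[(F^S)^2]\prod_{j\in S}\beta_j .
\end{equation}
Define the \emph{influence} of a set $B$ of coordinates as
\[
I_F(B)=\sum_{S:\,S\cap B\ne\emptyset}2^{-|S|}\,\Ex[(F^S)^2].
\]
It is monotone and subadditive in $B$. If $0\le F\le1$ then $\sum_jI_F(\{j\})\le1$, because $|S|2^{-|S|}\le1$.

\begin{lemma}
\label{lem:lists}
Let $F_1,\dots,F_n$ be functions of $z$ with values in $[0,1]$, all evaluated by a single query, and let $\mu,\delta\in(0,1/2)$. With $O((\mu^{-1}\log(n/\delta))^c)$ non-adaptive queries, and $n$ times as many operations, one can compute lists $\mc L_1,\dots,\mc L_n$ of size $O(\mu^{-1}\log(n/\delta))$ such that, with probability at least $1-\delta$, $j\in\mc L_e$ whenever $I_{F_e}(\{j\})\ge\mu$.
\end{lemma}
\begin{proof}
The influence $I_F(B)$ is the difference of two expectations of the form \eqref{eq:noise}. In the first all the $\beta_j$ equal $1/2$, and in the second those with $j\in B$ are changed to $0$. By Hoeffding's inequality, $O(\mu^{-2}\log(n/\delta'))$ queries therefore estimate $I_{F_e}(B)$ within $\mu/4$, for a given $B$ and all $e$, with probability at least $1-\delta'$.

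Place the coordinates independently and uniformly in $\lceil8/\mu\rceil$ buckets. For each bucket and each binary digit, estimate the influence of the set of members of the bucket whose index has that digit equal to $1$. For each $e$ and each bucket, form the index whose digits are $1$ exactly where the estimate for $F_e$ exceeds $5\mu/8$. Add it to $\mc L_e$ if it is a valid index.

Suppose that $I_{F_e}(\{j\})\ge\mu$. By Markov's inequality, with probability at least $1/2$ the influences of the other members of the bucket of $j$ sum to at most $\mu/4$. In that case the tested subsets of this bucket have influence at least $\mu$ if they contain $j$, and at most $\mu/4$ otherwise. The index formed is then $j$. Repeat the procedure $\lceil\log_2(2n^2/\delta)\rceil$ times, take $\delta'$ equal to $\delta/2$ divided by the number of tested sets, and apply a union bound.
\end{proof}

\section{Proofs}
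\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lip}}
We drop the link index for the moment. Comparing coefficients gives $fa(f)\le(p+1)A(f)$ and $a(f)\le fa'(f)$. Hence $((\sqrt A)')^2=a^2/(4A)\le(p+1)a'/4$, and the Cauchy--Schwarz inequality yields, for $f,g\ge0$,
\begin{equation}
\label{eq:sqrt}
\big(\sqrt{A(f)}-\sqrt{A(g)}\big)^2\le\frac{p+1}4\,(a(f)-a(g))(f-g).
\end{equation}
Since $a$ is convex and $a(0)=0$, every chord of $a$ with an endpoint at $g>0$ has slope at least $a(g)/g$. Therefore
\begin{equation}
\label{eq:chord}
a(g)^2(f-g)^2\le(p+1)A(g)\,(a(f)-a(g))(f-g).
\end{equation}

Let $f$ and $g$ be the equilibria for the log-capacities $x$ and $y$. Put $X_e=\exp(-x_e)$, $Y_e=\exp(-y_e)$ and
\[
Z=\sum_{e\in\mc E}X_e(a_e(f_e)-a_e(g_e))(f_e-g_e).
\]
Adding the first-order optimality conditions of \eqref{eq:beckmann} for $f$ and $g$ gives $\sum_e(X_ea_e(f_e)-Y_ea_e(g_e))(f_e-g_e)\le0$. Thus $Z\le\sum_e(Y_e-X_e)a_e(g_e)(f_e-g_e)$. By \eqref{eq:chord} and the Cauchy--Schwarz inequality,
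\[
Z\le(p+1)\sum_{e\le n}\frac{(X_e-Y_e)^2}{X_eY_e}J_e(y)
\le(p+1)M(y)^2\sum_{e\le n}4\sinh^2\frac{x_e-y_e}2 .
\]
If $M(y)=0$ then $Z=0$, so $f=g$ and $M(x)=0$ for every $x$. Otherwise, write
\[
v_e(x)-v_e(y)=\sqrt{X_e}\big(\sqrt{A_e(f_e)}-\sqrt{A_e(g_e)}\big)+\big(\sqrt{X_e/Y_e}-1\big)v_e(y).
\]
By \eqref{eq:sqrt}, the first term is at most $\sqrt{(p+1)Z}/2$ in absolute value. Hence, as $x\to y$,
\[
\max_{e\le n}|v_e(x)-v_e(y)|\le\Big(\frac{p+2}2+o(1)\Big)M(y)\,\|x-y\| .
\]
At every point, the local slopes of $\log M$ and $\log(M+v_e)$ are thus at most $(p+2)/2$ and $p+2$, respectively. Applying these bounds along segments proves the lemma.

\subsection{Proof of Proposition~\ref{prp:stable}}
Call $x$ \emph{unstable} if $\mathbb P(|\varphi(z)-\varphi(x)|>\zeta\mid x)>\zeta$, and suppose that the unstable points have measure greater than $\delta$. The range of $\varphi$ has length at most $\sqrt n$. Hence there is a set $\mc A$ of unstable points on which $\varphi$ varies by at most $\zeta/10$, with $\pi(\mc A)\ge\delta_0:=\zeta\delta/(11\sqrt n)$. Let $d(x)$ be the distance from $x$ to $\mc A$, and let $g=\exp(-\lambda d)$. Then $g$ is Lipschitz and $\|\nabla g\|\le\lambda g$ almost everywhere. Let $x$ have distribution $\pi$, let $z$ be a probe of $x$, and write $\bar g=\Ex g(x)\ge\delta_0$. We derive contradictory bounds on $\Ex|g(z)-g(x)|$.

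\emph{Lower bound.} Suppose that $d(x)<\zeta/10$, and choose $x'\in\mc A$ with $\|x-x'\|<\zeta/10$. Couple $z$ with a probe $z'$ of $x'$ by redrawing the same coordinates to the same values, so that $\|z-z'\|<\zeta/10$. With probability greater than $\zeta$ we have $|\varphi(z')-\varphi(x')|>\zeta$. In that event $\varphi(z')$ differs by at least $9\zeta/10$ from every value of $\varphi$ on $\mc A$. Hence $d(z')\ge9\zeta/10$ and $d(z)\ge8\zeta/10$, which gives $g(z)\le g(x)/2$. The points with $d(x)\ge\zeta/10$ contribute at most $\exp(-\lambda\zeta/10)=\delta_0/2$ to $\bar g$. Therefore
\begin{equation}
\label{eq:lower}
\Ex|g(z)-g(x)|\ge\frac\zeta2\,\Ex\big[g(x)\mathbf 1_{\{d(x)<\zeta/10\}}\big]\ge\frac\zeta4\,\bar g .
\end{equation}

\emph{Upper bound.} By \eqref{eq:mismatch}, $\kappa_e=(1-\eta_e)\pi_e+\eta_e\kappa_e'$ for some distribution $\kappa_e'$ with a density. We generate $z$ in two stages. First, we obtain $y$ from $x$ by redrawing coordinate $e$ from $\pi_e$ with probability $\theta(1-\eta_e)/(1-\theta\eta_e)\le\theta$. Then we overwrite coordinate $e$ by a draw from $\kappa_e'$ with probability $\theta\eta_e$. The result is a probe of $x$, and $y$ has distribution $\pi$.

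For the first stage let $\psi=\sqrt g$, so that $\|\nabla\psi\|\le\lambda\psi/2$. Two values of $\psi$ on a segment in direction $e$ differ by at most $\int_0^1|\partial_e\psi|\,dx_e$. Hence
\[
2\Var_e\psi\le\int_0^1(\partial_e\psi)^2dx_e\le\Lambda\int(\partial_e\psi)^2d\pi_e .
\]
Given the set $S$ of redrawn coordinates, the Efron--Stein inequality gives
\[
\Ex[(\psi(y)-\psi(x))^2\mid S]=2\,\Ex\Var(\psi\mid x_{-S})\le\Lambda\sum_{e\in S}\Ex(\partial_e\psi)^2 .
\]
Averaging over $S$, we get $\Ex(\psi(y)-\psi(x))^2\le\theta\Lambda\lambda^2\bar g/4$. Since $\Ex(\psi(y)+\psi(x))^2\le4\bar g$, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:first}
\Ex|g(y)-g(x)|\le\lambda\sqrt{\theta\Lambda}\,\bar g\le\frac\zeta{10}\,\bar g .
\end{equation}

For the second stage, give each coordinate an independent uniform mark in $[0,1]$. For $s\in[0,\theta]$, let $y^s$ be obtained from $y$ by overwriting the coordinates $e$ whose mark is less than $s\eta_e$. Thus $y^0=y$ and $y^\theta=z$. The coordinates of $y^s$ are independent, with densities at least $1/(2\Lambda)$. Coordinate $e$ is overwritten in the interval $ds$ with probability $\eta_e\,ds$. At that time the other coordinates are distributed as those of $y^s$, and $g$ changes by at most $\int_0^1|\partial_eg|\,dx_e$. This integral has expectation at most $2\Lambda\,\Ex|\partial_eg(y^s)|$. Moreover, $\sum_e\eta_e|\partial_eg|\le\eta\lambda g$ almost everywhere. Hence $R(s)=\Ex|g(y^s)-g(y)|$ satisfies
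\[
R(s)\le2\Lambda\eta\lambda\int_0^s\Ex g(y^{s'})\,ds'\le2\Lambda\eta\lambda\int_0^s(\bar g+R(s'))\,ds' .
\]
By \eqref{eq:theta}, $2\Lambda\eta\lambda\theta\le\zeta/20$. Gronwall's inequality then gives $R(\theta)\le(\exp(\zeta/20)-1)\bar g\le\zeta\bar g/10$. Together with \eqref{eq:first}, this shows that $\Ex|g(z)-g(x)|\le\zeta\bar g/5$, contradicting \eqref{eq:lower}.

\subsection{Proof of Proposition~\ref{prp:mean}}
Condition on the box $\mc B$. Then $x$ has distribution $\prod_e\pi_e$ and the $\kappa_e$ are fixed. Consider a set $K$ with $|K|\le k$, a vector $\bar y_K$ of midpoints of subintervals, and one of the $n+1$ functions $\varphi$ in Lemma~\ref{lem:lip}. There are at most $(n+1)(nm+1)^k$ such choices. For each of them, rescale $\mc B$ to the unit box and apply Proposition~\ref{prp:stable} to $x\mapsto\varphi(\bar y_K,x_{-K})/((p+2)H)$. By a union bound, with probability at least $1-\delta$ over $x$, every choice satisfies
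\begin{equation}
\label{eq:union}
\mathbb P\big(|\varphi(\bar y_K,z_{-K})-\varphi(\bar y_K,x_{-K})|>(p+2)H\zeta\ \big|\ x\big)\le\zeta .
\end{equation}

Fix such an $x$, an admissible pair $(K,y)$ and a candidate $e$. Let $\bar y_K$ be the midpoints of the subintervals that contain $y_K$. The event $\Omega(K,y)$ is independent of $z_{-K}$, and on it both $z_K$ and $y_K$ are within $O(\zeta)$ of $\bar y_K$. Apply \eqref{eq:union} and the Lipschitz bounds to $\log M$ and $\log(M+v_e)$. Conditionally on $\Omega(K,y)$, with probability at least $1-2\zeta$, both functions differ by $O(\zeta)$ between $z$ and $y$. In that case $|v_e(z)-v_e(y)|=O(\zeta)M(y)$, and so $|J_e(z)-J_e(y)|=O(\zeta)\bar J$. Since $J_e(y)\le\bar J$, we get $|F_e(z)-J_e(y)/\bar J|=O(\zeta)$. In the remaining case this difference is at most $1$. Taking the conditional expectation proves the claim.

\subsection{Proof of Theorem~\ref{thm:oracle}}
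Let $\zeta$ be a sufficiently small multiple of $\epsilon w$, with a factor depending on $k,p,U$. Apply Proposition~\ref{prp:mean}, with failure probability $\delta/(4k+4)$, to each of the $k+1$ shifts and each of the levels $0$ and $w$. By \eqref{eq:theta} and \eqref{eq:pattern}, $1/\omega=O((1+\eta)Q^c)$.

For each shift and level, run one assignment at $x$, and one at each of $N$ independent probes, where $N$ is a large multiple of $\omega^{-k}\zeta^{-2}\log(nm/\delta)$. For an admissible pair $(K,y)$, let $\hat J_e(K,y)$ be $\bar J$ times the average of $F_e$ over the probes that lie in $\Omega(K,y)$, or $0$ if there are none. There are at most $(nm+1)^k$ distinct events $\Omega(K,y)$. By the Chernoff and Hoeffding inequalities, with probability at least $1-\delta/2$, each of them contains at least $N\omega^k/2$ probes and all the averages are within $\zeta$ of the conditional means. Since $\bar J=O(q)$, with probability at least $1-\delta$ we have
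\[
|\hat J_e(K,y)-J_e(y)|=O(\zeta q)
\]
for all shifts, both levels, all admissible pairs and all $e$.

Let $u\in\mc U$ have support $K$, let $t_e=\log(1+u_e)$, and choose a shift that is good for $K$. By Lemma~\ref{lem:cost},
\[
\Gamma_r(t):=\Phi_r(x)-\Phi_r(x+t)=\int_0^1\sum_{e\in K}t_eJ_e(x+st)\,ds .
\]
By Lemma~\ref{lem:lip} the integrand is $O(q)$-Lipschitz in $s$. Hence
\[
\hat\Gamma_r(t)=\frac1m\sum_{i=1}^m\sum_{e\in K}t_e\,\hat J_e\Big(K,x+\frac im\,t\Big)
\]
is within $O(\zeta q)$ of $\Gamma_r(t)$. Set $\widehat{\Delta C}(u)=(\hat\Gamma_w(t)-\hat\Gamma_0(t))/w$. By Lemma~\ref{lem:cost} its error is $O(\zeta q/w)$, which is at most $\epsilon q$ by the choice of $\zeta$. Computing it requires $O(m)$ scans of the $N$ probes, reading only the coordinates in $K$.

\subsection{Proof of Proposition~\ref{prp:graph}}
Choose the parameters as in the proof of Theorem~\ref{thm:oracle}, with $\eta=0$, and let $\mu=\zeta^2(\omega/2)^k$. Given $x$, a probe has independent coordinates. For each shift and level, apply Lemma~\ref{lem:lists} to the functions $F_e$, with failure probability $\delta/(4k+4)$. Let $\mc L_e$ be the union of the resulting lists. Join distinct candidates $e$ and $j$ in $\mc G_I$ if \emph{both} $j\in\mc L_e$ and $e\in\mc L_j$. The bounds on the degree, the assignments and the operations follow from Lemma~\ref{lem:lists}. With probability at least $1-\delta$, the conclusions of Proposition~\ref{prp:mean} and Lemma~\ref{lem:lists} hold for all shifts and both levels. We assume this from now on, and take expectations for fixed $x$.

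Let $(K,y)$ be admissible and let $j\in K\setminus\mc L_e$. Let $y'$ be $y$ with coordinate $j$ reset to $x_j$, and write $\Omega=\Omega(K,y)$ and $\Omega'=\Omega(K\setminus\{j\},y')$. A term $F_e^S$ with $S\not\subseteq K$ has zero mean given either event. A term with $S\subseteq K\setminus\{j\}$ has the same mean given $\Omega$ as given $\Omega'$. A term with $j\in S$ has zero mean given $\Omega'$. By the Cauchy--Schwarz inequality and \eqref{eq:pattern},
\[
\big|\Ex[F_e\mid\Omega]-\Ex[F_e\mid\Omega']\big|
=\Big|\Ex\Big[\sum_{S:\,j\in S\subseteq K}F_e^S\ \Big|\ \Omega\Big]\Big|
\le\sqrt{\omega^{-k}\,2^kI_{F_e}(\{j\})}\le\zeta .
\]
Proposition~\ref{prp:mean} then gives
\begin{equation}
\label{eq:weak}
|J_e(y)-J_e(y')|=O(\zeta q).
\end{equation}

Now let $t\in[0,T]^n$ be supported in a set $K$ with $|K|\le k$, and let $e,j\in K$ be distinct and non-adjacent. Write $t^{-e}$ for $t$ with coordinate $e$ set to zero, and similarly $t^{-j}$ and $t^{-e,-j}$. The mixed difference
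\[
\Gamma_r(t)-\Gamma_r(t^{-e})-\Gamma_r(t^{-j})+\Gamma_r(t^{-e,-j})
\]
is symmetric in $e$ and $j$, so we may assume that $j\notin\mc L_e$. By Lemma~\ref{lem:cost} it equals
\[
\int_0^{t_e}\Big(J_e(x+t^{-e}+s\delta^{(e)})-J_e(x+t^{-e,-j}+s\delta^{(e)})\Big)ds .
\]
This is $O(\zeta q)$, by \eqref{eq:weak} applied with a shift that is good for $K$.

Finally, let $t=t'+t''$, where the supports $K'$ and $K''$ are disjoint and non-adjacent. Switching on the coordinates of $K'$ and of $K''$ one at a time expresses $\Gamma_r(t)-\Gamma_r(t')-\Gamma_r(t'')$ as a telescoping sum of $|K'||K''|$ such mixed differences. Splitting off the $u^{(i)}$ one by one uses at most $k^2$ mixed differences per level. Since $\Delta C=(\Gamma_w-\Gamma_0)/w$, the total error is $O(\zeta q/w)$, which is at most $\epsilon q$.

\subsection{Proof of Theorem~\ref{thm:main}}
The grid exists by the argument in the proof of Corollary~\ref{cor:unknown}. Suppose that the conclusions of Theorem~\ref{thm:oracle} and Proposition~\ref{prp:graph} hold with accuracy $\epsilon'$. In any trial, the selected components are disjoint and non-adjacent, and there are at most $k$ of them. Hence the combined intervention is in $\mc U$, and its objective value is at least $\sum_PV(P)-(k+1)\epsilon'q$.

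Let $u^*$ be an optimal grid intervention, with support $K$. Its value is within $\epsilon'q$ of the optimum. In one trial, all of $K$ is marked and none of its at most $kD$ neighbors outside $K$ is marked with probability at least
\[
(D+1)^{-k}\Big(1-\frac1{D+1}\Big)^{kD}\ge(3D+3)^{-k}.
\]
With probability at least $1-\delta/3$ this happens in some trial. In that trial the components of $K$ are components of the marked subgraph. Therefore $\sum_PV(P)$ is at least the value of $u^*$ minus $(k+1)\epsilon'q$. The total loss is at most $(2k+3)\epsilon'q=\epsilon q$, and the total failure probability is at most $\delta$.

Assignments are used only in the first step, and the points at which they are run do not depend on the results of other assignments. Each trial finds the components in $O(n(D+1))$ operations and evaluates $\widehat{\Delta C}$ at $O(n(\epsilon w)^{-k})$ points. The selection takes $O(n)$ operations, because only the $k$ best components of each size matter. As $D=O(Q^{ck})$, all the trials together take $O(nQ^{ck^2})$ operations, for a larger constant $c$.

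\subsection{Proof of Theorem~\ref{thm:hard}}
We reduce from the following problem: given $n$ subsets $S_1,\dots,S_n$ of a universe of size $\ell=O(\log^2n)$, decide whether $k$ of them cover the universe. Under SETH it has no randomized algorithm running in time $O(n^{k-\gamma})$. Indeed, this lower bound holds for the $k$-Orthogonal Vectors problem in dimension $\log^2n$ \cite{vvw}. That problem reduces to ours by replacing each vector by the set of its zero coordinates, and adding one private element for each of the $k$ families. We may assume that every element lies in some $S_i$.

Let $\beta=100\ell^2$. The network has nodes $\oo$ and $\dd$, a node $P_i$ for each set, and a node $R_j$ for each element. The links $\oo\to P_i$ and $P_i\to\dd$ have delay $f$, and the links $P_i\to\dd$ are the candidates. The \emph{bypass} links are $\oo\to R_j$, with delay $1+\beta f$, and $R_j\to P_i$ for $j\in S_i$, with delay $f$. The throughput from $\oo$ to $\dd$ is $n/2$ at level $0$, and hence $n$ at level $w=\log2$.

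For $u\in\mc U$ let $g_i=u_i/(2+u_i)\in[0,1/3]$ and $G=\sum_ig_i\le k/3$. Without the bypass links, route $i$ has conductance $(1+g_i)/2$. At throughput $\nu$ the minimum in \eqref{eq:beckmann} is then $\nu^2/(n+G)$. The flow on route $i$, which is also the travel time from $\oo$ to $P_i$, is $y_i=\nu(1+g_i)/(n+G)$. Let $\chi_j=\max_{i:\,j\in S_i}\max\{y_i-1,0\}$, and let $X$ be the amount by which the bypass links lower the minimum. We claim that
\begin{equation}
\label{eq:bypass}
\sum_j\frac{\chi_j^2}{2\beta}-\frac{\ell^2}{\beta^2}\le X\le\sum_j\frac{\chi_j^2}{2\beta}.
\end{equation}

For the upper bound we use weak duality. As multipliers of the flow conservation constraints, take the travel times from $\oo$ in the network without bypasses, and $1+\chi_j$ at $R_j$. The links $R_j\to P_i$ contribute zero to the dual value, because $y_i\le1+\chi_j$. The link $\oo\to R_j$ contributes $\min_{f\ge0}(\beta f^2/2-\chi_jf)=-\chi_j^2/(2\beta)$.

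For the lower bound, for each $j$ with $\chi_j>0$ choose an index $i$ that attains the maximum, and move flow $\chi_j/\beta$ from $\oo\to P_i$ to $\oo\to R_j\to P_i$. This is feasible, since $y_i>1>\ell/\beta$. The linear terms, together with the quadratic terms on the links $\oo\to R_j$, lower the objective by $\sum_j\chi_j^2/(2\beta)$. The other quadratic terms add at most $\ell^2/\beta^2$. This proves \eqref{eq:bypass}.

At level $0$ we have $y_i\le2/3$, so $X=0$. At level $w$ with $u=0$ we have $y_i=1$, so $X=0$ and $q=1$. By Lemma~\ref{lem:cost},
\[
w\,\Delta C(u)=\frac34\cdot\frac{nG}{n+G}+X,
\]
where $X$ is taken at level $w$. At that level $g_i-O(1/n)\le y_i-1\le g_i$. If the support of $u$ is not a cover, then some $\chi_j$ vanishes, and
\[
w\,\Delta C(u)\le\frac k4+\frac{\ell-1}{18\beta}.
\]
If $u$ is the indicator vector of a cover by $k$ sets, then
\[
w\,\Delta C(u)\ge\frac k4+\frac{\ell}{18\beta}-\frac1{100\beta}-O(1/n).
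\]
For large $n$ these bounds differ by more than $1/(25\beta)$, which exceeds $(\log n)^{-5}$. Hence, if a cover exists, the support of every $(\log n)^{-5}$-optimal intervention is a cover. The network has $O(n\log^2n)$ links and is built in quasi-linear time, so an algorithm as in the statement would contradict SETH.

\end{document}
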